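# An Unbounded Gap Between Tribalism, Selfishness and Altruism in Network Creation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tribal extension of a game, the players are partitioned into tribes, and each of them minimises the total cost of her own tribe. Han, Soloviev and Wang showed that this can be worse than both selfishness and full altruism, by a factor of at most two in their examples. We show that the gap is unbounded in the classical sum network creation game. With $n$ players and an edge price $\alpha$ between $n^{1+\eta}$ and $n^{2-\eta}$, for fixed $\eta>0$, the pure Price of Tribalism is $2^{\Theta(\sqrt{\log n})}$. The lower bound uses tribes of at most 48 members. At the same prices, the Price of Anarchy is known to be at most 5, and we prove that under full altruism it is $O(\log n)$. We also show that when $\alpha/n\to\infty$, the Price of Tribalism is bounded if and only if $\alpha=\Omega(n^2)$. All results concern stability against deviations by single players.

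## 1 Introduction

A bound on the Price of Anarchy promises that a system works tolerably well even if its participants care only about themselves. Real participants also care about a household, a firm or a circle of friends. One might hope that loyalty to a few dozen people changes such a bound by no more than a constant factor.

Han, Soloviev and Wang [HSW19] introduced the *Price of Tribalism* to measure the effect of these loyalties. They asked whether concern for one's own group, combined with indifference to everyone else, can be worse than either attitude applied universally. They found that it can in social grouping, network contribution and linear routing games, and left open how far the phenomenon extends. In each of their examples, the Price of Tribalism is at most twice the Price of Anarchy.

We show that tribalism can destroy an efficiency guarantee altogether. Our setting is the network creation game of Fabrikant et al. [FLM+03], in which players buy links in order to be close to one another. When links are expensive, selfish players always build a tree whose cost is within a factor of five of the optimum. Fully altruistic players lose at most a logarithmic factor. Tribes of bounded size, however, can lose more than any power of $\log n$, over a polynomially wide range of prices.

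In our equilibria, a player keeps a link because members of her tribe live at its far end. She declines to build a shortcut because nearly all of its benefit would go to outsiders. The main task is to find a network with very long distances in which both statements hold everywhere at once.

## 2 Main results

### 2.1 Definitions

Let $G$ be a game with player costs $c_v$ and social cost $\sum_v c_v$. Let $\tau$ assign each player to a tribe. Following [HSW19], the *$\tau$-tribal extension* of $G$ gives player $v$ the cost
$$c_v^\tau=\sum_{u:\,\tau(u)=\tau(v)}c_u .$$
A *tribal equilibrium* is a pure Nash equilibrium of this extension. Thus the members of a tribe share an objective but deviate one at a time.

For a class $\mathcal T$ of partitions, the *Price of Tribalism* $\mathrm{PoT}(\mathcal T,G)$ is the largest ratio between the social cost of a tribal equilibrium, for some $\tau\in\mathcal T$, and the optimal social cost. We use three classes:

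- $\mathcal T^{(*)}$ contains all partitions.
- $\mathcal T^{(t)}$ contains those with $t$ tribes, so $\mathcal T^{(1)}$ describes full altruism.
- $\mathcal T_{\le48}$ contains those whose tribes have at most 48 members each.

In the *network creation game* $\mathcal N_{n,\alpha}$, each of $n$ players buys any set of edges from herself to other players. Edges are undirected and can be used by everyone. Writing $d$ for distance in the resulting graph,
$$c_v=\alpha\cdot(\text{number of edges bought by }v)+\sum_z d(v,z).$$
Costs are infinite if the graph is disconnected.

Throughout, we assume $n\ge4$ and $\alpha\ge4n$. The optimum then lies between $\alpha(n-1)$ and $2\alpha n$, the upper bound coming from a star. Logarithms are to base two, and
$$Q=\max\{2,\;n^2/\alpha\}.$$

### 2.2 Impact of tribalism on network creation

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for all $n\ge4$ and $\alpha\ge4n$,*
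$$c\,\min\Big\{\sqrt{\alpha/n},\;2^{\sqrt{\log Q}}\Big\}\le \mathrm{PoT}(\mathcal T_{\le48},\mathcal N_{n,\alpha})\le \mathrm{PoT}(\mathcal T^{(*)},\mathcal N_{n,\alpha})\le C\,4^{\sqrt{\log Q}}\log Q .$$

Having few tribes limits the damage.

**Theorem 2.2.** *For $n\ge4$ and $\alpha\ge4n$, we have $\mathrm{PoT}(\mathcal T^{(t)},\mathcal N_{n,\alpha})=O(t\log Q)$. In particular, the Price of Anarchy under full altruism is $O(\log Q)$.*

For selfish players, every equilibrium is a tree when $n\ge4$ and $\alpha>4n-13$ [BL20], and equilibrium trees cost at most five times the optimum [FLM+03]. The two theorems therefore give the following comparison, where $\eta>0$ is fixed.

| Edge price | PoA | Altruistic PoA | PoT, also with tribes of size at most 48 |
|---|---|---|---|
| $n^{1+\eta}\le\alpha\le n^{2-\eta}$ | at most 5 | $O(\log n)$ | $2^{\Theta(\sqrt{\log n})}$ |
| $n^{1+\eta}\le\alpha=o(n^2)$ | at most 5 | $O(\log Q)$ | $2^{\Theta(\sqrt{\log Q})}$ |
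| $\alpha=\Omega(n^2)$ | at most 5 | $O(1)$ | $O(1)$ |

Theorem 2.1 also shows that when $\alpha/n\to\infty$, the Price of Tribalism is bounded exactly when $\alpha=\Omega(n^2)$.

## 3 Background

Caragiannis et al. [CKK+10] and Chen et al. [CKKS14] showed that altruism can make equilibria worse. Hayrapetyan, Tardos and Wexler [HTW06] studied groups that share a cost and also coordinate their moves. The model of [HSW19] keeps the shared cost and drops the coordination. Kuznetsov and Schmid [KS10] considered social preferences in a variant of network creation.

For selfish network creation, Demaine et al. [DHMZ12] proved an upper bound of $2^{O(\sqrt{\log n})}$ at all prices. Our bound on distances adapts their neighbourhood growth argument. Our bound on the number of edges uses the ball growing technique of Awerbuch [Awe85].

Lavrov, Loh and Messegué [LLM19] used a generalised Tower of Hanoi puzzle to build graphs of large diameter in which almost all distances are equal. Schlegel [Sch26] used these graphs to obtain an unbounded Price of Anarchy in the max-distance game. A recent preprint [Sum26] shows that the selfish Price of Anarchy of the sum game is also not constant. By the tree theorem above, this can happen only at prices below $4n$, so it concerns a range disjoint from ours.

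We take from [LLM19] the idea of using a Hanoi-type graph as a skeleton, in the form of the Sierpiński graphs of [KM97]. That skeleton has diameter $n^{o(1)}$, whereas a bad equilibrium at price $n^{1+\eta}$ must have polynomially long distances (Lemma 4.5). We therefore have to make long paths stable. The rings, spokes and tribes that achieve this are the new part of the construction.

## 4 Network creation games

A selfish player who owns an edge of a long path is tempted to move it further along the path. We prevent this by attaching members of her tribe to the other endpoint. Two things then have to be arranged. Cutting an edge must hurt these members more than any new edge could help them. This must also remain true at branch points, where one player owns two edges.

### 4.1 The construction

Fix a sufficiently large even constant $P$, and put $\varepsilon=1/P$. Constants hidden in $O(\cdot)$ are absolute and do not depend on $P$. For a sufficiently large constant $k_0=k_0(P)$, let
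$$k=\Big\lfloor\min\big\{\sqrt{\log Q},\ \tfrac12\log(\alpha/n)\big\}\Big\rfloor-k_0,\qquad D=2^k-1,\qquad R=P^22^k,\qquad L=6(D+1).$$
We may assume $D\ge P$. Otherwise the claimed lower bound is a constant, and the star, which is a selfish equilibrium, suffices.

Let $\lambda$ be the largest multiple of $P$ for which $A:=16\alpha/(\lambda n)$ is at least 1400. The choice of $k_0$ ensures that
$$\lambda\ge P^2R^2,\qquad n\ge\lambda R^{k+6},\qquad 1400\le A\le1401. \tag{1}$$
One *unit* of length will mean $\lambda$ edges.

**Rings and spokes.** A *position* is a point of the circle $\mathbb R/16\mathbb Z$. We write $|\theta-\theta'|\in[0,8]$ for distance on this circle, and call $\theta$ and $\theta+8$ *opposite*.

A *ring* is a cycle containing $P$ *clusters*, at the positions $16i/P$. Consecutive clusters are joined by paths of $16\lambda/P$ edges, along which the position increases by $1/\lambda$ per edge. A *spoke* is a path of $6\lambda$ edges joining clusters at opposite positions on two different rings. Each cluster is itself a path, with one vertex for every spoke attached to it.

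**Labels and words.** Let $Y$ be a set of $R$ *labels*. Give each label $y$ a cluster position $p(y)$, using each of the $P$ positions equally often. The *mass* of $y$ in a word $x\in Y^k$ is
$$m_y(x)=\sum_{l:\,x_l=y}2^{l-1}.$$
The masses in a word sum to $D$.

Suppose $x\ne y^k$. Let $l$ be the first index with $x_l\ne y$, and put $a=x_l$. Define $x\cdot y$ by changing letter $l$ to $y$ and all earlier letters to $a$. This raises $m_y$ by one, lowers $m_a$ by one, and preserves all other masses. Moreover, $(x\cdot y)\cdot a=x$.

**Sheets.** A *sheet* has a ring $(x,i)$ for every word $x$ and cluster position $i$. For each label $y$ with $x\neq y^k$, this ring sends out a *$y$-spoke*. It starts at position $p(y)+8m_y(x)$ and ends at the opposite position on the ring $(x\cdot y,p(a))$, with $a$ as above. We say that this spoke has *type* $\{a,y\}$. Two properties follow directly.

- **(S1)** Each $y$-spoke ends in the cluster where the next $y$-spoke begins, until the word $y^k$ is reached at position $p(y)+8$.
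- **(S2)** If $p(y)\ne i$, the only spoke leading from $(x,i)$ to a word of larger $y$-mass is the ring's own $y$-spoke.

**The core.** Take one sheet $S_{ab}$ for every unordered pair of distinct labels $a,b$. For every label $y$, add a *terminal ring* $T_y$, to which we assign the word $y^k$. Choose a *terminal* $z_y$ in its cluster at $p(y)$.

Join every ring $(y^k,i)$ of every sheet $S_{ab}$ to $T_y$ by a spoke, called a *link*. Its end on $T_y$ has position $p(y)$ if $y\notin\{a,b\}$. On $T_a$ its end has position $p(b)$, and on $T_b$ it has position $p(a)$.

Every cluster now has at least one spoke. A ring in a sheet has at most $2R$ spokes, and a terminal ring has at most $PR^2$. The routes described below meet $O(D)$ rings, of which $O(1)$ are terminal rings. By (1), their edges inside clusters add only $O(\varepsilon)$ units of length.

We make one adjustment in each sheet $S_{ab}$. Consider the shortest path from $T_a$ to $T_b$ that uses only this sheet and its links. We shorten all spokes of type $\{a,b\}$ in this sheet equally, so that this path has length
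$$L-|p(a)-p(b)|\pm O(\varepsilon)\quad\text{units}. \tag{2}$$

This is possible for the following reason. The target lies between $6D-2$ and $6D+6$. Initially the length is at least $6D+12$. Following $b$-spokes gives a route of length at most $6D+28+O(\varepsilon)$ with $D$ spokes of type $\{a,b\}$. Shortening each by $\lceil31\lambda/D\rceil$ edges therefore takes the length below the target. Removing one edge per spoke at a time changes the length by at most $2D$ edges per step, so some step achieves (2).

Every spoke still has length at least $6-32/D=6-O(\varepsilon)$ units. We call the resulting graph the *core*. A cycle in it is either a ring or contains two spokes, so
$$\text{every cycle has length at least }12-O(\varepsilon)\text{ units}. \tag{3}$$

Give each core vertex coordinates $(\theta,s)$. On a ring, $\theta$ is its position and $s=0$. Inside a spoke, $\theta$ is the position of a nearest end, and $s\le3$ is the distance to that end in units.

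**Ownership and tribes.** Orient each ring in the direction of increasing position, and each spoke from both ends towards a middle vertex. Every core edge is bought by its tail. A cluster vertex thus buys two core edges, a middle vertex buys none, and every other core vertex buys one.

Put $\Lambda(\delta)=7\delta-\delta^2/4$ for $0\le\delta\le12$, and $\Lambda(\delta)=48$ for $\delta\ge12$. For a core edge $e$ whose tail has coordinates $(\theta,s)$, define
$$\Lambda_e(\delta)=\begin{cases}\Lambda(\delta)&\text{if $e$ is on a ring},\\ 2\Lambda(\delta+2s)-2\Lambda(2s)&\text{if $e$ is on a spoke},\end{cases}\qquad W_e=\left\lceil\frac{1402}{\Lambda_e(12)}\right\rceil .$$
On a ring, $W_e=30$. On a spoke, $\Lambda_e(12)=96-28s+2s^2$, so $15\le W_e\le47$, and $W_e=15$ when $s=0$.

For each core edge $e$ from $v$ to $j$, attach $W_e$ leaves to $j$. These are *followers* of $v$. Each core vertex forms a tribe together with her followers, so no tribe has more than 48 members.

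So far we have used $O(\lambda PR^{k+3})\le n/R$ vertices. The remaining players are *residents*. They form singleton tribes and are attached as leaves to the terminals, as evenly as possible. Every edge to a leaf is bought by its core endpoint. Call the resulting network $H$.

### 4.2 Distances

Call a label $y$ *typical* for the ring $(x,i)$ of $S_{ab}$ if $m_y(x)=0$, $p(y)\ne i$ and $y\notin\{a,b\}$. Call it typical for $T_a$ if $y\ne a$. For each ring, all but $O(\varepsilon R)$ labels are typical.

**Lemma 4.1.** *Let $v$ lie at position $\theta$ on a ring $r$ with word $x$. Let $y$ be a label, and put $\xi=|\theta-p(y)|$. Measuring lengths in units, the following hold.*

1. *The distance from $v$ to $z_y$ lies between $L-6m_y(x)-O(1)$ and $L+O(1)$.*
2. *If $y$ is typical for $r$, this distance is at most $L+\xi+O(\varepsilon)$.*
3. *If $y$ is typical for $r$, every path from $v$ to $z_y$ satisfies one of the following:*
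   - *it runs along $r$ to the cluster at $p(y)$ and has length at least $L-O(\varepsilon)$ from there;*
   - *it has length at least $L+\min\{14-\xi,\,12+\xi\}-O(\varepsilon)$.*

*Proof.* From a ring in a sheet, walk to the $y$-spoke, follow $y$-spokes using (S1), and take the link to $T_y$. From $T_a$ with $a\ne y$, walk to $p(y)$, cross $S_{ay}$, and walk from $p(a)$ to $z_y$. Together with (2), these routes give both upper bounds. The lower bound in (1) holds because any path needs at least $D-m_y(x)$ spokes.

For the third statement, consider the part of the path that ends at its first visit to $T_y$. Let this part begin at the last earlier visit to a terminal ring, or at $v$ if there is none. It lies in a single sheet and its links.

*Case 1: this part crosses $S_{ay}$ from $T_a$, for some $a$.* It starts at position $p(y)$ and reaches $T_y$ at position $p(a)$. Getting from there to $z_y$ takes at least $|p(a)-p(y)|$, since leaving $T_y$ and returning takes at least 12. By (2), the path has length at least $L-O(\varepsilon)$ from the start of the crossing. Call the spokes before the crossing *spare*.

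*Case 2: otherwise.* If the part begins inside a sheet, then $y$ is not in that sheet's pair, and its mass rises from 0 to $D$. If it begins on some $T_a$, then one of $a,y$ is not in the sheet's pair, and its mass changes by $D$. Either way, the part contains $D$ unshortened spokes followed by a link to $T_y$. These have total length $L$. Call all other spokes of the path *spare*.

Let $q$ be the number of spare spokes. Every spoke changes the position by 8, and $D+1$ is even. Hence, in both cases, the length is at least
$$L+(6-O(\varepsilon))\,q+|\theta+8q-p(y)|-O(\varepsilon).$$
For $q=1$, $q=2$ and $q\ge3$, this is at least $L+14-\xi$, $L+12+\xi$ and $L+18$ respectively, up to $O(\varepsilon)$. Each of these gives the second alternative.

Suppose $q=0$. In Case 1, we have $r=T_a$, and the path leaves $r$ at $p(y)$. In Case 2, the path has only one link, so it starts in a sheet, and its first spoke raises $m_y$. By (S2), it again leaves $r$ at $p(y)$. This gives the first alternative. ∎

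### 4.3 The value of an edge

For a function $f$ on the vertices of $H$, write
$$\langle f\rangle=\frac{16}{\lambda n}\sum_z f(z).$$
We measure costs on this scale, on which an edge costs $A$. Sums over residents then approximate integrals over the circle of positions. We write $u_+=\max\{u,0\}$.

The next lemma bounds what one player can gain from a new edge.

**Lemma 4.2.** *Let $v$ be a core vertex with coordinates $(\theta,s)$, and let $w$ be any vertex. Then*
$$\big\langle(d(v,\cdot)-d(w,\cdot))_+\big\rangle\le\gamma(s)+O(\varepsilon),\qquad\text{where }\gamma(s)=30+4s-\tfrac32s^2 .$$

*Proof.* Replacing a leaf by its neighbour changes the left side by $O(\varepsilon)$, so assume that $w$ is in the core.

Associate two rings with each core vertex. For a vertex inside a spoke, take the rings at its ends. For a ring vertex, take its own ring and the ring at the other end of a spoke from a nearest cluster. If $y$ is typical for both rings of $v$, Lemma 4.1 gives, up to $O(\varepsilon)$,
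$$d(v,z_y)/\lambda=L+\min\{s+\xi,\;14-s-\xi\}=L+7-\operatorname{dist}(p(y),E_v).$$
Here $\xi=|\theta-p(y)|$ and $E_v=\{\theta\pm(7-s)\}$. The two points of $E_v$ divide the circle into arcs of lengths $2+2s$ and $14-2s$. The same description applies to $w$.

Only $O(\varepsilon R)$ labels are atypical for one of the four rings. Since the masses in a word sum to $D$, the first statement of Lemma 4.1 shows that their residents contribute $O(\varepsilon+D/R)=O(\varepsilon)$. There are at most $n/R$ non-residents, and the diameter is $O(\lambda D)$, so they also contribute $O(\varepsilon)$. It remains to bound
$$I=\int_{\mathbb R/16\mathbb Z}\big(\operatorname{dist}(u,E_w)-\operatorname{dist}(u,E_v\cup E_w)\big)\,du .$$
Over an arc of length $a$, the distance to the nearer endpoint integrates to $a^2/4$.

If $E_v$ has one point in each arc of $E_w$, the integral over each arc is at most halved. Thus $I\le(14^2+2^2)/8=25$.

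Otherwise both points of $E_v$ lie in one arc of length $a\le14$. They are separated along it by some $b\in\{2+2s,\,14-2s\}$. Then
$$I\le\frac{a^2}4-\frac{b^2}4-\frac{(a-b)^2}8\le49-\frac{b^2}4-\frac{(14-b)^2}8 .$$
For $b=2+2s$, this equals $\gamma(s)$. For $b=14-2s\ge8$, it is at most $28.5$. Since $\gamma(s)\ge28.5$ on $[0,3]$, the lemma follows. ∎

We now bound what the followers lose when their edge is moved or removed. For a core edge $e$ from $v$ to $j$, let
$$\Delta_j(z)=d_{H-v}(j,z)-d(j,z)\ge0.$$
This is infinite if $z=v$ or if $z$ cannot be reached from $j$ in $H-v$.

**Lemma 4.3.** *For every $\delta\ge0$,*
$$\big\langle\min\{\Delta_j,\lambda\delta\}\big\rangle\ge(1-O(\varepsilon))\,\Lambda_e(\delta).$$

*Proof.* Let $v$ have coordinates $(\theta,s)$. Let $z$ be a resident at $z_y$, and put $\xi=|\theta-p(y)|$.

First suppose that $e$ is on a ring. Take $y$ typical for this ring and behind $v$, meaning that $p(y)=\theta-\xi$ with $0<\xi<8$. Reaching $p(y)$ along the ring while avoiding $v$ takes at least $16-\xi-O(\varepsilon)$ units. Lemma 4.1 therefore gives
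$$\Delta_j(z)/\lambda\ge\min\{14-2\xi,\,12\}-O(\varepsilon).$$

Now suppose that $e$ is on a spoke. Take $y$ typical for the rings at both ends. In $H-v$, a path from $j$ must leave by the far end, so it has length at least $L+6-s+\min\{8-\xi,\,6+\xi\}-O(\varepsilon)$. In $H$, the distance is at most $L+s+\xi+O(\varepsilon)$. Hence
$$\Delta_j(z)/\lambda\ge\min\{14-2\xi,\,12\}-2s-O(\varepsilon).$$

The derivative $\Lambda_e'(u)$ vanishes for $u>12-2s$. For smaller $u$, it equals $7-u/2$ on a ring and $14-2s-u$ on a spoke, and so it is at least 1. In both cases, the bounds above give
$$\frac{16}n\,\#\{z:\Delta_j(z)>\lambda u\}\ge\Lambda_e'(u)-O(\varepsilon)\qquad\text{for }0\le u\le12-2s-O(\varepsilon).$$
Integrating over $u\in[0,\delta]$ proves the lemma. ∎

The error in Lemma 4.3 is multiplicative. This matters because a player may move her edge by a single vertex.

### 4.4 The equilibrium

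**Lemma 4.4.** *The network $H$ is a tribal equilibrium.*

*Proof.* Let $v$ be a core vertex with coordinates $(\theta,s)$, whose tribe has $W$ members. We first check that
$$W\gamma(s)\le1398. \tag{4}$$
On a ring, $W\gamma(s)\le46\cdot30=1380$. On a spoke, $\gamma(s)<33$ and
$$19(96-28s+2s^2)-20\gamma(s)=68(3-s)(6-s)\ge0.$$
Hence $W\gamma(s)\le\frac{19}{20}\cdot1402+2\cdot33<1398$.

No player can drop an edge to a leaf without disconnecting the graph, and buying an existing edge again is useless.

*Players who own no core edge* can therefore only add edges. Suppose such a player $u$ adds edges to a nonempty set $X$. Members of a tribe are within distance 4 of each other. By considering the last new edge on a path, we see that the distance from a member $u'$ to $z$ falls by at most
$$4+\sum_{w\in X}(d(u',z)-d(w,z))_+ .$$
Each member is within distance 2 of her tribe's core vertex, and a resident is adjacent to a terminal. By Lemma 4.2 and (4), the tribe gains at most $(1398+O(\varepsilon))|X|$. This is less than the price $A|X|$.

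*Now let the owner $v$ of a core edge deviate.* Call the heads of her core edges her *heads*. For a head $j$, write $W_j$ and $\Lambda_j$ for the quantities belonging to the edge $vj$. Suppose she drops the edges to a set $J$ of heads and buys edges to a set $X$ of non-neighbours. We may assume that the new graph is connected. Let $d'$ be its distance function, and put
$$g_w(z)=(d(v,z)-1-d(w,z))_+ .$$
This function vanishes when $w$ is an old neighbour of $v$. Her own distances satisfy $d'(v,z)\ge d(v,z)-\sum_{w\in X}g_w(z)$.

For each head $j$, fix a shortest path from $j$ to $v$ in the new graph. Write its length as $1+\lambda\delta_j$, and let $w_j$ be its last vertex before $v$. If $j\in J$, then $\lambda\delta_j\ge1$. We claim that
$$d'(j,z)-d(j,z)\ge\min\{\Delta_j(z),\lambda\delta_j\}-\sum_{w\in X\setminus\{w_j\}}g_w(z). \tag{5}$$
If a new shortest path from $j$ to $z$ avoids $v$, the left side is at least $\Delta_j(z)$. Otherwise, we may assume that it begins with the fixed path to $v$. It then stops or continues to a vertex other than $w_j$. Since $d(j,z)\le1+d(v,z)$, the claim follows.

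Put $\ell_j=\langle\min\{\Delta_j,\lambda\delta_j\}\rangle$. If $g_{w_j}(z)>0$, then shortest paths from $w_j$ to $z$ in $H$ avoid $v$. In that case
$$d_{H-v}(j,z)\le\lambda\delta_j+d(w_j,z)\le\lambda\delta_j+d(j,z)-g_{w_j}(z).$$
Thus $g_{w_j}\le\lambda\delta_j-\min\{\Delta_j,\lambda\delta_j\}$ everywhere. With Lemmas 4.2 and 4.3, this gives
$$\ell_j\ge(1-O(\varepsilon))\Lambda_j(\delta_j),\qquad \langle g_{w_j}\rangle\le\min\{16\delta_j-\ell_j,\ \gamma(s)+O(\varepsilon)\}. \tag{6}$$

The distances of a follower at $j$ change exactly as those of $j$ do, unless she belongs to $X$. In that case she may save at most two further steps per destination. By (5), the change in the tribe's cost is at least
$$A\,(|X|-|J|)+\sum_{j\in J}W_j\ell_j-\sum_{w\in X}\Gamma_w, \tag{7}$$
where
$$\Gamma_w=\Big(W-\sum_{j\in J:\,w_j=w}W_j\Big)\langle g_w\rangle+\frac{32}\lambda\cdot\mathbf 1[w\text{ is a follower of }v].$$
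If $w$ is a follower of $v$, then $g_w$ is 1 at $w$ and zero elsewhere, so $\Gamma_w\le33/\lambda$.

We split (7) into groups of terms, and show that each group is positive when $P$ is large.

**1. A vertex $w\in X$ that is not $w_j$ for any $j\in J$.** It contributes $A-\Gamma_w\ge1400-1398-O(\varepsilon)$, by Lemma 4.2 and (4).

**2. A head $j\in J$ with $w_j\notin X$.** The fixed path and the edge $vj$ form a cycle of $H$. By (3), $\delta_j\ge12-O(\varepsilon)$. The contribution is $W_j\ell_j-A\ge1402-1401-O(\varepsilon)$.

**3. Two heads $j,j'\in J$ with the same vertex $w_j=w_{j'}\in X$.** Here $v$ is a cluster vertex. The two fixed paths connect $j$ to $j'$ in $H-v$, so $\delta_j+\delta_{j'}\ge12-O(\varepsilon)$ by (3). Since $\Lambda$ is concave and $\Lambda(0)=0$,
$$W_j\ell_j+W_{j'}\ell_{j'}\ge30\Lambda(\delta_j)+30\Lambda(\delta_{j'})-O(\varepsilon)\ge1440-O(\varepsilon).$$
Also $\Gamma_{w_j}\le30+O(\varepsilon)$. The group contributes at least $1440-30-1401-O(\varepsilon)$.

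**4. A head $j\in J$ whose vertex $w_j\in X$ is not shared.** The edge prices cancel, so we need $W_j\ell_j>\Gamma_{w_j}$. Write $\delta=\delta_j$.

We always have $W_j\Lambda_j(\delta)\ge90\min\{\delta,1\}$. If $v$ has only one head, or if $w_j$ is her follower, then $\Gamma_{w_j}\le33\min\{\delta,1\}$, which suffices.

Otherwise $v$ is a cluster vertex, so $W=46$ and $\gamma(s)=30$. Up to factors $1\pm O(\varepsilon)$, (6) gives the following bounds.

| Edge $vj$ | Range | $W_j\ell_j$ is at least | $\Gamma_{w_j}$ is at most |
|---|---|---|---|
| ring | $\delta\le4$ | $30\cdot6\delta=180\delta$ | $16\cdot10\delta=160\delta$ |
| ring | $\delta\ge4$ | $30\cdot24=720$ | $16\cdot30=480$ |
| spoke | $\delta\le6$ | $15\cdot11\delta=165\delta$ | $31\cdot5\delta=155\delta$ |
| spoke | $\delta\ge6$ | $15\cdot66=990$ | $31\cdot30=930$ |

In each row, the loss exceeds the gain.

These groups account for all the terms of (7), so no deviation benefits the tribe. ∎

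*Proof of Theorem 2.1 (lower bound).* By Lemma 4.1, residents at different terminals are at distance at least $6D\lambda$. There are at least $n^2/2$ such ordered pairs. The optimum is at most $2\alpha n$, and $\alpha\le88\lambda n$ by (1). Hence $H$ costs at least $D/59$ times the optimum. By the choice of $k$, we have $D=\Omega\big(\min\{\sqrt{\alpha/n},2^{\sqrt{\log Q}}\}\big)$. ∎

### 4.5 Upper bounds

Fix a tribal equilibrium for an arbitrary partition. Its graph is connected, and no edge is bought twice. Let $\Phi=\sum_{u,z}d(u,z)$. We use two observations.

- Adding edges cannot hurt a player's tribe-mates. Hence no player can lower her own cost by adding edges.
- Deleting any edge raises $\Phi$ by at least $\alpha$. Otherwise its owner would delete it.

**Lemma 4.5.** *The social cost is at most $4\alpha n+O(\Phi\log Q)$.*

*Proof.* Choose a vertex, and let $e_r$ be the number of edges inside the ball of radius $r$ around it. Take the least $r\ge1$ with $e_{r+1}\le2e_r$. Remove this ball, and repeat in the remaining graph. If $e(B)$ denotes the number of edges inside a removed ball $B$, the graph has at most $2\sum_Be(B)$ edges in total.

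Balls with $e(B)\le2|B|$ account for at most $4n$ of these edges.

Consider any other ball $B$, of radius $r$. By construction, $e(B)\ge2^{r-1}$. At least $e(B)/2$ of its edges lie outside its breadth-first tree. Each of these can be bypassed in at most $2r$ steps.

Fix one shortest path for every ordered pair of vertices. Let $N_B$ count the uses of edges inside $B$ by these paths. A shortest path uses at most $2r$ such edges, so the second observation gives
$$\alpha\,e(B)/2\le2rN_B\le4r^2n^2 .$$
Thus $2^{r-1}\le8r^2Q$, which implies $r=O(\log Q)$. Therefore $\alpha\,e(B)=O(N_B\log Q)$. Since $\sum_BN_B\le\Phi$, the lemma follows. ∎

*Proof of Theorem 2.1 (upper bound).* Put $r_0=\lceil2\alpha/n\rceil$ and $r_{l+1}=4r_l+1$. Let $\beta_l$ be the smallest size of a ball of radius $r_l$. Let $i$ be the first index for which some ball of radius $r_i$ has more than $n/2$ vertices, and let $o$ be its centre.

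Take $l\le i-2$ and any vertex $u$. Within distance $3r_l+1$ of $u$, choose a maximal set $U$ of vertices at pairwise distances greater than $2r_l$. Buying edges to $U$ brings $u$ at least $r_l$ steps closer to every vertex beyond distance $3r_l+1$. There are at least $n/2$ such vertices. The first observation gives $\alpha|U|\ge r_ln/2$, and so $|U|\ge4^l$.

The balls of radius $r_l$ around the vertices of $U$ are disjoint and lie within distance $r_{l+1}$ of $u$. Hence $\beta_{l+1}\ge4^l\beta_l$. If $i\ge1$, then $\beta_0\ge r_0$, and so
$$n\ge\beta_{i-1}\ge r_0\,2^{(i-1)(i-2)}.$$
It follows that $i\le2+\sqrt{\log Q}$.

By buying an edge to $o$, any player $u$ would save at least $(d(u,o)-2r_i-1)\,n/2$ in distance. Thus $d(u,o)\le2r_i+1+r_0$. As $r_i\le2\cdot4^ir_0$, we obtain $\Phi=O\big(\alpha n\,4^{\sqrt{\log Q}}\big)$. Now apply Lemma 4.5, and recall that the optimum is at least $\alpha(n-1)$. ∎

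*Proof of Theorem 2.2.* Some tribe $T$ has at least $n/t$ members. One of them could buy edges to everybody, reducing all distances to at most 2. Hence
$$\sum_{u\in T}\sum_zd(u,z)\le2n|T|+\alpha n .$$
Some $u\in T$ therefore has $\sum_zd(u,z)\le2n+\alpha t$. Routing through $u$ gives $\Phi\le2n(2n+\alpha t)=O(t\alpha n)$. Lemma 4.5 completes the proof. ∎

## 5 Conclusions

A constant Price of Anarchy need not survive even very limited loyalties. In network creation at prices between $n^{1+\eta}$ and $n^{2-\eta}$, tribes of at most 48 players can be worse than both selfish and fully altruistic players by an unbounded factor. Up to the constant in the exponent, larger tribes cannot do more harm.

Several questions remain. We do not determine that constant, and our bounds are far apart when $\alpha$ is close to $n$. We do not know whether tribes of two players suffice, or whether the logarithm in the altruistic bound is necessary. Finally, our construction relies on followers being unable to act jointly with the owner of their edge. It would be interesting to know whether coordination within tribes restores a constant bound at these prices.
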